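# Worst-Case Decoding of Gabidulin Codes of Fixed Dimension Is Exponential Only in the Excess Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaborit proved that decoding Gabidulin codes is NP-hard already in dimension one. We ask what governs the cost of decoding once the dimension is fixed. For an $[n,k]$ Gabidulin code over $\mathbb F_{q^m}$ and a radius $t>(n-k)/2$, call $e=2t-(n-k)$ the *excess*. For fixed $q$ and $k$, we decide in deterministic time $q^{O(e)}m^{O(1)}$ whether some codeword lies within rank distance $t$ of a received word, and we find one in the same expected time. Both the evaluation points and the received word are arbitrary. The radius $(n-k)/2+O(\log m)$ is thus reached in polynomial time, although lists can be exponentially long one error past unique decoding. Such lists require a subfield: if $m$ is prime and $t\le n-k$, every list has $q^{O(k(k+e))}$ elements, whatever the length. Under the Exponential Time Hypothesis, the exponent $O(e)$ is optimal for $k=1$. The proof differentiates the key equation. Either its first few coefficients leave finitely many candidates, or the interpolation matrix splits into widely separated rational blocks, whose positions determine a subfield over which the remaining unknowns live.

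## 1 Introduction

### 1.1 Context and motivation

An $[n,k]$ Gabidulin code [Del78, Gab85] has efficient decoders for all radii $t\le(n-k)/2$. At the opposite end, Gaborit [Gab26] recently proved that decoding at radius $n-2$ is NP-complete for $k=1$; see [GJV26] for general rank-metric codes of prescribed rate. A small dimension therefore does not by itself make the problem easy. This suggests a question: *with the dimension fixed, how fast does the cost grow as the radius leaves the unique decoding region?*

There is reason to expect an immediate jump. Wachter-Zeh [WZ13] found exponential lists at large radii. Raviv and Wachter-Zeh [RWZ16], and then Trombetti and Zullo [TZ20], found infinite families of codes in which they appear after a single extra error. The simplest example of their kind has $m=n=2d$, $k=1$ and $y_j=g_j^{q^d}$. Each of the $q^d+1$ scalars with $\lambda^{q^d+1}=1$ then satisfies $\operatorname{rk}(y-\lambda g)=d$. Random evaluation points in a large field give short lists [GXYZ24, YZ26], but those results do not cover every code.

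The known algorithms also jump. Put $e=2t-(n-k)$. Enumerating the solutions of the key equation, parametrized for instance as in [KT14], takes about $q^{me}$ steps. The closest earlier work is the decoder of Renner, Jerkovits, Bartz, Puchinger, Loidreau and Wachter-Zeh [RJB+20], which guesses erasures. It needs about $q^{\min\{e(n-t),\,kt\}}$ trials when the solution is unique. Both costs are exponential in the length even for $k=e=1$.

We show that, for fixed $k$, the length can be removed from the exponent. We know of no earlier worst-case polynomial bound at positive excess that holds for all Gabidulin codes of a given dimension.

### 1.2 The idea of the method

The key equation has the form $\rho Mv_f=0$. Here $M$ is a $2\times2$ matrix of polynomials in the Frobenius $\sigma$, of degree about $n/2$. The unknown row $\rho$ has degree less than $e$, and the column $v_f$ carries the message $f$. We use three observations.

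*A continuous family of solutions forces rationality.* The first $O(k+e)$ coefficients of the equation cut out a variety of candidates. If it contains a curve, we differentiate along the curve. Derivations kill $q$-th powers, so almost all occurrences of $f$ behave as constants. This gives a second equation, which forces $M$ to begin like a fraction of small degree.

*Rationality creates gaps.* Subtracting this fraction from $M$ preserves every solution and leaves a long run of zero coefficients. We repeat the argument after the gap. Unless a finite variety appears along the way, $M$ becomes a sum of rational blocks at positions $0=p_0<p_1<\dots<p_J<n$.

*Gaps create a subfield.* Every solution is a common eigenvector of the ratios of the blocks. A product of these ratios twists scalars by $\sigma^d$, where $d=\gcd(m,p_1,\dots,p_J)$. It confines $f$ to a family with $k$ parameters in $\mathbb F_{q^d}$. The large twists $\sigma^{p_j}$ fix these parameters, so the remaining equations have small degree.

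The first step is in the spirit of Drinfeld's rigidity of homomorphisms of elliptic modules [Dri74], and the second in that of gap arguments for lacunary polynomials [Len99].

### 1.3 Contributions and organization

Theorem 1 is the decoding algorithm for fixed $q$ and $k$. Theorem 2 bounds all lists in terms of $k$, $e$ and the subfields of $\mathbb F_{q^m}$. For prime $m$ and fixed $q,k$, it gives polynomial-time list decoding at logarithmic excess. Theorem 3 is a matching lower bound for $k=1$ under the Exponential Time Hypothesis (ETH).

*Organization.* Section 2 collects the tools, and Section 3 states the results. Sections 4–6 carry out the three steps, and Section 7 proves the lower bound. Sections 8 and 9 give consequences and open questions.

## 2 Background and preliminaries

### 2.1 Background: known results

Let $K=\mathbb F_{q^m}$, given by an irreducible polynomial over $\mathbb F_q$. For a field $\Omega\supseteq K$, let $\Omega[\sigma]$ and $\Omega[[\sigma]]$ be the rings of polynomials and power series with the rule $\sigma c=c^q\sigma$. Coefficients are written on the left. These rings have no zero divisors, and $K[[\sigma]]$ lies in the skew field $K((\sigma))$.

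We write $\bar z$ for the constant coefficient of $z$, so $z\mapsto\bar z$ is a ring homomorphism. We write $z^{[p]}$ for the result of raising all coefficients of $z$ to the power $q^p$, so that $\sigma^pz=z^{[p]}\sigma^p$. Both notations apply to matrices, and the second also to ordinary polynomials.

The ring $K[\sigma]$ acts on $K$ by $\sigma(x)=x^q$, and coordinatewise on $K^n$. The rank of a vector is the $\mathbb F_q$-dimension of the span of its coordinates. It is at most $t$ exactly when a non-zero element of $K[\sigma]$ of degree at most $t$ kills the vector. For $g\in K^n$ of rank $n$, the Gabidulin code is $\{f(g):\deg f<k\}$. The *list* of a received word $y$ at radius $t$ is
$$\mathcal L=\{f\in K[\sigma]:\ \deg f<k,\ \operatorname{rk}(y-f(g))\le t\}.$$

We use the following algorithms.

**Fact 1.** *Fix $q$ and $r$. Consider $s$ polynomials of degree at most $D$ in $r$ variables over a finite extension $F$ of $\mathbb F_q$. Running times below are polynomial in $s$, $D$ and $\log|F|$.*

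*(a) If there are finitely many common zeros over the algebraic closure, there are at most $D^r$ [Hei83]. Those in $F^r$ can be listed deterministically [Chi86, Ber70].*

*(b) The existence of a common zero in $F^r$ can be decided deterministically [Kay05].*

*(c) If such a zero exists, a zero-error randomized algorithm finds one.*

Part (c) is the method of Huang and Wong [HW99]. They work modulo a large prime, so we recall the argument for our fields. Compute the components over $F$ and over its algebraic closure [Chi86]. Replace each $F$-component that is not absolutely irreducible by the intersection of its geometric components. This lowers its dimension and keeps its $F$-points. After at most $r+1$ rounds, only absolutely irreducible $F$-varieties of degree $D^{O(1)}$ remain. By (b), select one that has an $F$-point, say $V$, of degree $\delta$.

If $V$ is a point we are done, and if $|F|\le\delta^{O(1)}$ we search exhaustively. Otherwise $|V(F)|\ge\frac12|F|^{\dim V}$ by [CM06]. A coordinate that is not constant on $V$ has at most $\delta|F|^{\dim V-1}$ rational points in each fibre. A random value is therefore attained with probability at least $1/(2\delta)$. Find such a value using (b), substitute it, and continue with $r-1$ variables.

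**Fact 2** [Rón90]. *For fixed $q$, one can find a proper non-zero common invariant subspace of given square matrices over $\mathbb F_q$, or report that none exists, in deterministic polynomial time.*

### 2.2 Preliminaries: the key equation and almost rational series

For $t\ge n-k$, interpolation on $k$ coordinates gives an element of $\mathcal L$. We assume from now on that $t\le n-k$. The next lemma is the standard module form of the key equation [Loi06, KT14].

Let $I=\{(a,b)\in K[\sigma]^2:a(g)=b(y)\}$. This is a left submodule of $K$-codimension $n$. Give $(a,b)$ the weight $\max(\deg a-k+1,\deg b)$. Row reduction yields, in polynomial time, a basis $M_1,M_2$ of $I$, of weights $t_1\le t_2$, such that $\rho_1M_1+\rho_2M_2$ always has weight $\max_i(\deg\rho_i+t_i)$. Counting in two ways the dimension of the part of $I$ of weight at most $T$, for large $T$, gives
$$t_1+t_2=n-k+1.\tag{1}$$
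Let $M$ be the matrix with rows $M_1,M_2$, and put
$$\mathcal R=\{(\rho_1,\rho_2)\in K[\sigma]^2:\deg\rho_i\le t-t_i\},\qquad v_f=\begin{pmatrix}1\\-f\end{pmatrix}.$$
The rows annihilating $v_f$ are the left multiples of $(f,1)$. The columns annihilated by $(f,1)$ are the right multiples of $v_f$.

**Lemma 1 (key equation).** *A polynomial $f$ of degree less than $k$ lies in $\mathcal L$ if and only if $\rho Mv_f=0$ for some non-zero $\rho\in\mathcal R$. Moreover $\bar M$ is invertible.*

*Proof.* A non-zero $b$ of degree at most $t$ kills $y-f(g)$ exactly when $(bf,b)\in I$. These pairs are the non-zero elements of $I$ of weight at most $t$ that annihilate $v_f$.

If $\bar M$ were singular, a non-zero constant row $c$ would satisfy $cM=\sigma w$ for a polynomial row $w$. Since $\sigma$ is injective on $K^n$, we would have $w\in I$, say $w=\rho M$. Then $c=\sigma\rho$, which is impossible. ∎

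We call such a $\rho$ a *witness* of $f$. After removing left factors $\sigma$, a witness satisfies $\bar\rho\ne0$.

If $t_2>t$, the equation reads $M_1v_f=0$, and a division gives the only candidate. By (1), this includes the case $e\le0$. If $t_2\le t$, then $\mathcal R$ has dimension $e+1$ and its elements have degree less than $e$. In that case the entries of $M$ and all products $\rho Mv_f$ have degree at most
$$t+k-1=\tfrac12(n+k+e)-1<n.\tag{2}$$

**Lemma 2 (branching).** *For $c\in K$, the elements of $\mathcal L$ with $\bar f=c$ are the polynomials $c+\sigma f'$, where $f'$ runs over the list of $\sigma^{-1}(y-cg)$ in dimension $k-1$ at radius $t$. This new instance has excess $e-1$.*

*Proof.* We have $y-f(g)=\sigma\bigl(\sigma^{-1}(y-cg)-f'(g)\bigr)$, and $\sigma$ preserves rank. ∎

**Definition.** A series $z\in\Omega[[\sigma]]$ is *$(\delta,N)$-rational* if $az\equiv b\pmod{\sigma^N}$ for some $a,b\in\Omega[\sigma]$ of degree at most $\delta$ with $a\ne0$. It is *$\delta$-rational* if equality holds, which we regard as the case $N=\infty$.

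We use Ore's condition [Ore33] in the following form.

> (O) Any $s+1$ rows in $\Omega[\sigma]^s$ of degree at most $\delta$ satisfy a non-trivial left linear relation with coefficients of degree at most $s\delta$.

Indeed, this is a homogeneous linear system with $(s+1)(s\delta+1)$ unknowns and $s((s+1)\delta+1)$ equations.

**Lemma 3.**

*(i) The sum and the product of two $(\delta,N)$-rational series are $(2\delta,N)$-rational.*

*(ii) Let $u\neq0$ be a polynomial of degree at most $\delta$. If $zu$ is $(\delta,N)$-rational, then $z$ is $(2\delta,N-\deg u)$-rational.*

*(iii) A $\delta$-rational series divisible by $\sigma^{\delta+1}$ is zero.*

*(iv) For $z\in K[[\sigma]]$ and $N>\delta$, being $(\delta,N)$-rational does not depend on $\Omega$ and is tested by linear algebra. If it holds, one obtains a $\delta$-rational $z'\in K[[\sigma]]$ with $z'\equiv z\pmod{\sigma^{N-\delta}}$.*

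*Proof.* (i) Let $az\equiv b$ and $a'z'\equiv b'$. By (O), choose $xa=x'a'$. Then $xa(z+z')\equiv xb+x'b'$. For the product, choose instead $xb=x'a'$, so that $xazz'\equiv x'b'$. In both cases $x\ne0$ because $a'\ne0$.

(ii) Let $azu\equiv b$ and choose $xb=x'u$. Then $x\neq 0$ and $(xaz-x')u\equiv0\pmod{\sigma^N}$.

(iii) In $az=b$, the polynomial $b$ must vanish.

(iv) The coefficients of $az$ in degrees $\delta+1,\dots,N-1$ must vanish. This is a linear system over $K$ in the coefficients of $a$. Take $z'=a^{-1}b$, and note that $a(z-z')\equiv0\pmod{\sigma^N}$. ∎

## 3 Main results and overview of the algorithm

Recall that $e=2t-(n-k)$.

**Theorem 1.** *Fix $q$ and $k$. Given $g,y\in\mathbb F_{q^m}^n$ with $\operatorname{rk}(g)=n$ and a radius $t>(n-k)/2$, one can decide whether $\mathcal L\ne\emptyset$ in deterministic time $q^{O(e)}m^{O(1)}$. If $\mathcal L\neq\emptyset$, a zero-error randomized algorithm finds an element in the same expected time. No randomness is needed if $k=1$ or if $m$ is prime.*

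**Theorem 2.** *Let $(n-k)/2<t\le n-k$, and let $d^*$ be the largest divisor of $m$ smaller than $n$. For an absolute constant $C$, every list satisfies*
$$|\mathcal L|\le q^{Ck(k+e)}+2^kq^{kd^*}.$$
*For fixed $q$ and $k$, the list is computed in deterministic time $q^{O(e+d^*)}m^{O(1)}$. If $m$ is prime, then $d^*=1$.*

**Theorem 3.** *Fix $q$, assume ETH, and consider deterministic algorithms deciding whether $\mathcal L\neq\emptyset$ for $k=1$.*

*(a) For some $c>0$, no such algorithm runs in time $2^{ce}m^{O(1)}$.*

*(b) If $\varepsilon(n)/\log n\to\infty$, no such algorithm runs in polynomial time on all instances with $e\le\varepsilon(n)$.*

The algorithm follows the chain
$$\text{key equation}\ \longrightarrow\ \text{rational blocks}\ \longrightarrow\ \text{system in $k$ unknowns over }\mathbb F_{q^d}.$$
It can leave the chain early in two ways. It may find a short set of candidates, which it tests. It may also find at most two possible values of $\bar f$, on which it branches by Lemma 2.

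In Sections 4–6.4 we assume $t_2\le t$, and we put
$$h=k+e,\qquad H=48h,\qquad N=20H.$$
We have not optimized these constants.

## 4 From a family of solutions to a rational matrix

For a $2\times2$ matrix $E$ over $K[[\sigma]]$, let $X(E)$ be the set of polynomials $f$ of degree less than $k$ such that
$$\rho Ev_f\equiv0\pmod{\sigma^N}$$
for some non-zero $\rho$ obeying the degree bounds of $\mathcal R$. The coefficients of $f$ and $\rho$ may lie in any extension of $K$.

The congruence is an $N\times(e+1)$ linear system in the coefficients of $\rho$. Its row of index $i$, for $0\le i<N$, has degree at most $q^i$ in the coefficients of $f$. Hence $X(E)$ is an algebraic subset of affine $k$-space, defined over $K$ by at most $2^N$ minors of degree less than $q^N$.

**Proposition 1 (rigidity).** *If $\bar E$ is invertible and $X(E)$ has positive dimension, then every entry of $E$ is $(H,19H)$-rational.*

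*Proof.* Let $\Omega$ be an algebraic closure of the rational function field over $K$. Since $X(E)$ contains a curve, it has infinitely many $\Omega$-points that are not algebraic over $K$. Let $f$ be one of them, with a corresponding row $\rho$ over $\Omega$.

*Normalizing the row.* Right ideals of $\Omega[\sigma]$ are principal, because $\Omega$ is perfect. We can therefore remove the greatest common left factor of the two entries of $\rho$, which has degree less than $h$. After this, $\rho w=1$ for some polynomial column $w$, and
$$\rho Ev_f\equiv0\pmod{\sigma^{N-h}}.\tag{3}$$
In particular $\bar\rho\neq0$. Multiply $\rho$ on the left by a constant, adjusting $w$, so that one of its coefficients equals $1$. Let $\Omega_0$ be the field generated over $K$ by the coefficients of $\rho$.

Write $\rho E=(r_1,r_2)$, a row over $\Omega_0[[\sigma]]$. Its constant term is non-zero, and (3) says $r_1\equiv r_2f$. Hence $\bar r_2\ne0$ and $f\equiv r_2^{-1}r_1\pmod{\sigma^k}$. The coefficients of $f$ thus lie in $\Omega_0$. So $\Omega_0$ is a finitely generated transcendental extension of $K$, and it has a non-zero $K$-derivation $\partial$.

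*Differentiating.* Let $\partial$ act on series coefficientwise. Since it kills $q$-th powers,
$$\partial(xz)=(\partial x)z+\bar x\,\partial z\qquad(x,z\in\Omega_0[[\sigma]]).$$
Put $\rho'=\partial\rho$. It is non-zero because the coefficients of $\rho$ generate $\Omega_0$. As $\partial E=0$, we have $\rho'E=(\partial r_1,\partial r_2)$. Differentiating $r_1\equiv r_2f$ gives
$$\rho'Ev_f\equiv\bar r_2\,\partial f\pmod{\sigma^{N-h}}.\tag{4}$$
The right side is a polynomial of degree less than $k$.

*The two rows are left independent.* Suppose $x\rho+x'\rho'=0$ with $(x,x')\ne0$. Then $x'\ne0$, and multiplying by $w$ gives $x=-x'\rho'w$. Hence $\rho'=(\rho'w)\rho$. Since $\deg\rho'\le\deg\rho$, the polynomial $\rho'w$ is a constant. The coefficient of $\rho$ equal to $1$ has derivative $0$, so this constant is $0$. This contradicts $\rho'\ne0$.

*Recovering $E$.* Apply (O) to $\rho$, $\rho'$ and the $i$-th standard row $\mathbf e_i$. This gives $x\rho+x'\rho'=u\,\mathbf e_i$ with $x,x',u$ of degree at most $2h$, and $u\neq0$ by independence. By (3) and (4), both entries of $Ev_f$ are $(3h,N-h)$-rational.

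The same holds for a second non-algebraic point $f^*\ne f$. Let $C_1,C_2$ be the columns of $E$. Then
$$C_2(f^*-f)=Ev_f-Ev_{f^*},\qquad C_1=Ev_f+C_2f.$$
By Lemma 3(i) and (ii), the entries of $C_2$ are $(12h,N-2h)$-rational. Those of $C_1$ are then $(48h,N-2h)$-rational. Finally $N-2h\ge19H$. ∎

## 5 From the key equation to rational blocks

A *block* is a $2\times2$ matrix $B$ over $K[[\sigma]]$ with $H$-rational entries and with $\bar B$ invertible.

**Lemma 4.** *Let $B$ be a block, $\rho\in\mathcal R$ and $\deg f<k$. If $\rho Bv_f\equiv0\pmod{\sigma^{17H}}$, then $\rho Bv_f=0$.*

*Proof.* The series is a sum of four products of three $H$-rational series. It is $16H$-rational by Lemma 3(i), and Lemma 3(iii) applies. ∎

**Proposition 2.** *For fixed $q,k$, one computes one of the following in deterministic time $q^{O(e)}m^{O(1)}$:*

*(A) a set of at most $q^{kN}$ polynomials containing $\mathcal L$;*

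*(B) a set of at most two elements containing $\bar f$ for every $f\in\mathcal L$;*

*(C) integers $0=p_0<p_1<\dots<p_J<n$, with $J\ge1$, and blocks $B_0,\dots,B_J$ such that, for all $\rho\in\mathcal R$ and all $f$ of degree less than $k$,*
$$\rho Mv_f=0\iff\rho B_jv_{f^{[p_j]}}=0\quad\text{for }j=0,\dots,J.\tag{5}$$

*Proof.* Suppose first that $n<2H+h$. Each $f\in\mathcal L$ agrees with the $\mathbb F_q$-linear map $g_j\mapsto y_j$ on a subspace of dimension at least $n-t\ge k$. Its values at $k$ independent points determine it. Trying all $k$-tuples in the span of the $g_j$ gives (A).

Now let $n\ge2H+h$. We construct matrices $T_0=M,T_1,\dots$ over $K[[\sigma]]$ such that $\rho T_jv_f=0$ for every $f\in\mathcal L$ and every witness $\rho$ of $f$. We stop if $T_j\equiv0\pmod{\sigma^n}$. Otherwise write $T_j=E\sigma^{p_j}$ with $\bar E\ne0$ and $p_j<n$. For all such pairs $(\rho,f)$,
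$$\rho Ev_{f^{[p_j]}}=0.\tag{6}$$
There are three cases.

*Case 1: $\bar E$ is singular.* Write $\bar E=\alpha\beta$ with a non-zero column $\alpha$ and a non-zero row $\beta$. Choose a witness with $\bar\rho\ne0$. The constant term of (6) gives
$$\bar\rho\,\alpha=0\qquad\text{or}\qquad\beta_1=\beta_2\,\bar f^{\,q^{p_j}}.$$
The second condition allows at most one value of $\bar f$. The first determines $\bar\rho$ up to a scalar. Then $\bar\rho\bar M\bar v_f=0$ allows at most one value of $\bar f$, since $\bar M$ is invertible. We output (B).

*Case 2: $\bar E$ is invertible and some entry of $E$ is not $(H,19H)$-rational.* By Proposition 1, $X(E)$ is finite. By (6), it contains $f^{[p_j]}$ for every $f\in\mathcal L$. Fact 1(a) gives (A).

*Case 3: $\bar E$ is invertible and all entries of $E$ are $(H,19H)$-rational.* Lemma 3(iv) gives a block $B_j\equiv E\pmod{\sigma^{18H}}$. By (6) and Lemma 4, every pair $(\rho,f)$ as above satisfies $\rho B_jv_{f^{[p_j]}}=0$. We continue with
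$$T_{j+1}=T_j-B_j\sigma^{p_j},$$
which has the required property and is divisible by $\sigma^{p_j+18H}$.

There are at most $n$ rounds, and it suffices to compute modulo $\sigma^{n+N}$. If only Case 3 occurs, we end with
$$M\equiv\sum_{j=0}^JB_j\sigma^{p_j}\pmod{\sigma^n},$$
where $p_0=0$ by Lemma 1. We have shown the forward implication of (5). Conversely, the block equations give $\rho Mv_f\equiv0\pmod{\sigma^n}$, hence $\rho Mv_f=0$ by (2).

It remains to exclude $J=0$. In that case every entry $z$ of $M$ satisfies $az\equiv b\pmod{\sigma^n}$ with $a\neq0$ and $\deg a,\deg b\le H$. By (2), $\deg(az)\le H+\frac12(n+h)-1<n$. So $az=b$ and $\deg z\le H$. Then (1) gives $n\le2H+k-1$, contrary to our assumption. ∎

## 6 From rational blocks to a system over a subfield

### 6.1 What remains to be done

Assume outcome (C). The equations (5) involve the powers $q^{p_j}$, so their degree can be exponential in $n$. Put
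$$d=\gcd(m,p_1,\dots,p_J),\qquad Q=q^d,\qquad F=\mathbb F_Q\subset K.$$
Since $d\le p_1<n$, we have $d\le d^*$. We shall parametrize $f$ by elements of $F$, on which these powers act trivially.

**Lemma 5.** *There is a matrix $A$ over $K[[\sigma]]$, with $\bar A$ invertible, such that $A\sigma^dv_f$ is a right multiple of $v_f$ for every $f\in\mathcal L$. It is computed modulo $\sigma^k$ in polynomial time.*

*Proof.* Let $\rho$ be a witness of $f$, and put $\Phi_j=B_0^{-1}B_j\sigma^{p_j}$. The equation of block $0$ gives $\rho B_0=u\,(f,1)$ with $u\ne0$. The equation of block $j$ then gives $(f,1)\Phi_jv_f=0$, so $\Phi_jv_f\in v_fK((\sigma))$.

This property is preserved by products. It also holds for $\sigma^{\pm m}$, which is central. Choose integers $0\le n_j<m$ with $\sum_{j\ge1}n_jp_j\equiv d\pmod m$, and define
$$A\sigma^d=\Phi_1^{n_1}\cdots\Phi_J^{n_J}\,\sigma^{\,d-\sum n_jp_j}.$$
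Moving the powers of $\sigma$ to the right expresses $A$ as a product of fewer than $nm$ twists of the matrices $B_0^{-1}B_j$. Each of these is invertible over $K[[\sigma]]$. ∎

### 6.2 The constant coefficient

Consider the semilinear bijection $\psi(w)=\bar Aw^{[d]}$ of $K^2$. By Lemma 5, the line spanned by $\bar v_f$ is $\psi$-stable for every $f\in\mathcal L$. The following dichotomy is classical; compare [Blu04].

**Lemma 6.** *In polynomial time, one either lists all $\psi$-stable lines, there being at most two, or finds $P\in\mathrm{GL}_2(K)$ and $\gamma\in K^*$ with $\bar AP^{[d]}=\gamma P$.*

*Proof.* View $K^2$ over $\mathbb F_q$. Apply Fact 2 to $\psi$ and to multiplication by a generator of $K$. This finds a stable line if there is one.

Let $w_1$ span it, and complete it to a basis $w_1,w_2$. Write $\psi w_1=\alpha w_1$ and $\psi w_2=\beta w_1+\delta w_2$. The line of $zw_1+w_2$ is stable exactly when $\alpha z^Q+\beta=\delta z$. This equation is solved by linear algebra over $\mathbb F_q$.

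If there are three stable lines, choose generators of two of them whose sum generates the third. Then $\psi$ multiplies both generators by the same scalar $\gamma$. Take them as the columns of $P$. ∎

In the first case we have outcome (B) again. From now on we assume the second.

### 6.3 The other coefficients

Let $f\in\mathcal L$ and write $P^{-1}v_f=(z_1,z_2)^\top$. The condition $\bar z_1=0$ holds for at most one value of $\bar f$, which we call *exceptional*. For all other $f$, put
$$x=-z_2z_1^{-1}=\sum_ix_i\sigma^i,\qquad\text{so that}\qquad v_f=Pv_x\,z_1.$$
The matrix $A'=P^{-1}AP^{[d]}$ has constant term $\gamma\,\mathrm{Id}$. Lemma 5 gives $(x,1)A'v_{x^{[d]}}=0$, that is,
$$xA'_{11}-xA'_{12}x^{[d]}+A'_{21}-A'_{22}x^{[d]}=0.$$
Since $A'_{12}$ and $A'_{21}$ have no constant term, the coefficient of $\sigma^i$ reads
$$\gamma x_i^Q-\gamma^{q^i}x_i=S_i(x_0,\dots,x_{i-1},x_0^Q,\dots,x_{i-1}^Q).\tag{7}$$
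Here $S_0=0$, and $S_i$ is an explicit polynomial over $K$ of degree at most $1+q^i$.

The left side of (7) is an $F$-linear function $\ell_i(x_i)$ with at most $Q$ zeros. Write its kernel as $F\theta_i$, where $\theta_i$ may be $0$ and $\theta_0=1$. Choose an $F$-linear map $\pi_i:K\to K$ with $\ell_i\pi_i\ell_i=\ell_i$. Then (7) implies
$$x_i=\pi_i(S_i)+\theta_i\xi_i\qquad\text{for some }\xi_i\in F.$$
Accordingly, define polynomials $Y_i\in K[\Xi_0,\dots,\Xi_i]$ for $i<k$ by
$$Y_i=\pi_i\Bigl(S_i\bigl(Y_0,\dots,Y_{i-1},Y_0^{[d]},\dots,Y_{i-1}^{[d]}\bigr)\Bigr)+\theta_i\Xi_i,$$
where $\pi_i$ acts on coefficients. For any polynomial $Y$ over $K$ and any $\xi\in F^k$, we have $Y(\xi)^Q=Y^{[d]}(\xi)$ and $\pi_i(Y(\xi))=(\pi_iY)(\xi)$. By induction, $x_i=Y_i(\xi)$ for all $i<k$. The degrees of the $Y_i$ are at most $\prod_{i<k}(1+q^i)$, independently of $d$.

We recover $f$ as $-(Pv_x)_2\,(Pv_x)_1^{-1}$ modulo $\sigma^k$. The series being inverted has constant term
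$$\Delta(\xi)=P_{11}-P_{12}\xi_0,$$
which equals $\bar z_1^{-1}$ and so is non-zero. For every $\xi\in F^k$ with $\Delta(\xi)\neq0$, let $f_\xi$ be the polynomial of degree less than $k$ given by these formulas. We have proved the following.

**Lemma 7.** *Every $f\in\mathcal L$ with non-exceptional constant coefficient equals some $f_\xi$. Each coefficient of $f_\xi$ is a polynomial in $\xi$ over $K$ divided by a power of $\Delta(\xi)$. All degrees are bounded in terms of $q$ and $k$. For fixed $q,k$, these expressions are computed in polynomial time.*

### 6.4 The system over $F$

**Proposition 3.** *For fixed $q,k$, one computes in time $q^{O(e)}m^{O(1)}$ a system of equations over $F$, in $k$ unknowns and of degree $q^{O(e)}$, with the following property. A point $\xi\in F^k$ with $\Delta(\xi)\ne0$ solves it if and only if $f_\xi\in\mathcal L$.*

*Proof.* Any two non-zero rows annihilating $B_0v_f$ are left proportional over $K((\sigma))$. So (5) has a non-zero solution $\rho\in\mathcal R$ exactly when, for each $j\ge1$ separately, the equations of blocks $0$ and $j$ have a common one. By Lemma 4, this pair of equations is equivalent to
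$$\rho B_0v_f\equiv\rho B_jv_{f^{[p_j]}}\equiv0\pmod{\sigma^{17H}}.$$
This is a $34H\times(e+1)$ linear system. It has a non-zero solution exactly when its maximal minors vanish. There are at most $2^{34H}$ minors, of degree at most $2q^{17H}$ in the coefficients of $f$ and $f^{[p_j]}$.

Substitute $f=f_\xi$. Since $d\mid p_j$, raising to the power $q^{p_j}$ fixes $\xi$. Hence $f_\xi^{[p_j]}$ is obtained by twisting only the constants in the expressions of Lemma 7, which leaves their degrees unchanged. The denominators are powers of $\Delta(\xi)$ and of $\Delta^{[p_j]}(\xi)=\Delta(\xi)^{q^{p_j}}$, so they do not vanish. Clear them, and expand each equation in a basis of $K$ over $F$. ∎

### 6.5 Proof of Theorems 1 and 2

The algorithm is recursive in $k$. If $k=0$, it tests the zero polynomial. If $t_2>t$, it tests the single candidate of Section 2.2. Otherwise it runs Proposition 2.

- In outcome (A), it tests all candidates.
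- In outcome (B), or in the first case of Lemma 6, it branches on the at most two values of $\bar f$ by Lemma 2.
- In the remaining case, it branches on the exceptional value, if there is one. It also records the family $f_\xi$ and the system of Proposition 3.

Branching decreases $k$ and $e$, and preserves $n$, $m$ and the inequality $t\le n-k$. There are fewer than $2^{k+1}$ calls, of which fewer than $2^k$ have positive dimension. Thus $\mathcal L$ is the union of at most $2^{k+1}q^{kN}$ explicit polynomials and of fewer than $2^k$ families. Each family is parametrized by the solutions of a system in at most $k$ unknowns over a field of size at most $q^{d^*}$.

These counts do not require $q$ or $k$ to be fixed, and $N=960(k+e)$. This proves the bound of Theorem 2. Enumerating the parameters of each family gives its running time.

For Theorem 1, apply Fact 1(b) and (c) to the recorded systems. The condition $\Delta(\xi)\neq0$ excludes at most one value $c\in F$ of $\xi_0$. We impose it with one more unknown and the equation $(\Xi_0-c)\Xi_k=1$.

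If $m$ is prime, Theorem 2 already gives a deterministic search. If $k=1$, the system is univariate. Either all its equations are zero and any $\xi$ with $\Delta(\xi)\ne0$ will do, or Fact 1(a) lists its solutions. ∎

## 7 From 3-SAT to instances of linear excess

We use two results of Gaborit [Gab26, Sections 4 and 6].

**Fact 3.** *(a) A 3-SAT formula with $v$ variables and $c$ clauses yields, in polynomial time, $v+3c$ quadratic forms over $\mathbb F_q$ in $1+v+c$ unknowns. Each has $O(1)$ monomials. They have a non-zero common zero if and only if the formula is satisfiable.*

*(b) Let $\nu\equiv\pm1\pmod6$, and let $U,W$ be $\mathbb F_q$-subspaces of $\mathbb F_{q^\nu}$. In polynomial time one constructs a subspace $G_0$ of $K_0=\mathbb F_{q^{3\nu}}$, of dimension $\dim U+\dim W$, and an $\mathbb F_q$-linear map $\tilde y_0:G_0\to K_0$, with the following property. Some $\mu\in K_0$ has $\dim\operatorname{Ker}(\tilde y_0-\mu)\ge2$ if and only if some non-zero $a\in U$ has $a^{q+1}\in W$.*

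Put $s=v+c$. Gaborit links (a) to (b) with $\nu=O(s^2)$, whereas we need $\nu=O(s)$. We use the reverse multiplication-friendly embeddings of Cascudo, Cramer, Xing and Yuan [CCXY18]. For fixed $q$ and every $D$, they provide $L=O(D)$ and $\mathbb F_q$-linear maps $\varphi:\mathbb F_q^D\to\mathbb F_{q^L}$ and $\chi:\mathbb F_{q^L}\to\mathbb F_q^D$ such that $\chi(\varphi(x)\varphi(x'))$ is the coordinatewise product of $x$ and $x'$.

Their concatenation construction finds such maps in time $2^{O(\log^2D)}$. Find an embedding for $D_1=\lceil\log_2D\rceil$ coordinates by exhaustive search. Its target field has at least $D$ elements. Embed $D_2=\lceil D/D_1\rceil$ groups of coordinates, and interpolate the images by a polynomial of degree less than $D_2$. Read that polynomial in an extension of degree $2D_2-1$. Here and below, fields and their isomorphisms are computed as in [Sho90, Len91].

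**Lemma 8.** *In time $2^{O(\log^2s)}$ one computes $\nu=O(s)$ and $U,W$ as in Fact 3(b), such that the formula is satisfiable if and only if some non-zero $a\in U$ has $a^{q+1}\in W$.*

*Proof.* List the monomials $z_iz_j$ of the forms in Fact 3(a), together with all squares. There are $D=O(s)$ of them. Let $x(z)$ and $x'(z)$ be the vectors of their first and second factors.

Represent $\mathbb F_{q^L}$ by polynomials in $X$ of degree less than $L$. Extend $\chi$ to $\mathbb F_q[X]$ by reduction. In $\mathbb F_q[X]$, put
$$u=\varphi(x(z)),\quad w=\varphi(x'(z))^q,\quad S=q(q+1)L,\quad a(z)=u+X^Sw.$$
The map $z\mapsto a(z)$ is $\mathbb F_q$-linear, and
$$a(z)^{q+1}=u^{q+1}+X^S\,u^qw+X^{qS}\,uw^q+X^{(q+1)S}\,w^{q+1}.$$
The four products of $u$ and $w$ have degree less than $S$, so the terms do not overlap. The second product is $\bigl(\varphi(x(z))\varphi(x'(z))\bigr)^q$. Hence every listed monomial is an explicit $\mathbb F_q$-linear function of $a(z)^{q+1}$. Since the squares are listed, $a(z)=0$ implies $z=0$.

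Let $\nu$ be the least integer above $(q+2)S$ with $\nu\equiv\pm1\pmod6$. Read these polynomials in $\mathbb F_{q^\nu}$, where no reduction occurs. Let $U$ be the image of $z\mapsto a(z)$. Each quadratic form is a linear form on $\mathbb F_{q^\nu}$ evaluated at $a(z)^{q+1}$. Let $W$ be the common kernel of these linear forms. ∎

We next increase the length while keeping the excess. We do so by adjoining a word with a large list, a device familiar from [DMS03].

**Lemma 9.** *For every $r\ge1$, one computes in time $r^{O(1)}2^{O(\log^2s)}$ an instance with $k=1$, $e=O(s)$ and $r\le n\le m=O(rs)$, whose list is non-empty if and only if the formula is satisfiable.*

*Proof.* Take $G_0$ and $\tilde y_0$ from Lemma 8 and Fact 3(b). Put $m_0=3\nu$ and $n_0=\dim G_0<m_0$. Let $K=K_0(\beta)$ have prime degree $\ell$ over $K_0$, with $2r+2\le\ell=O(r)$. Let $V$ be the $K_0$-span of $\beta,\dots,\beta^r$, and put
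$$\mathcal U=(V\times V)\oplus\{(x,\tilde y_0(x)):x\in G_0\}\subset K^2.$$
This space has $\mathbb F_q$-dimension $n=2rm_0+n_0$. The map $(x,z)\mapsto x+\beta^{r+1}z$ is injective on it. For a basis $(x_j,z_j)$ of $\mathcal U$, set $g_j=x_j+\beta^{r+1}z_j$ and $y_j=z_j$. Then $g$ has rank $n$.

The number $n-\operatorname{rk}(y-\lambda g)$ is the dimension of the intersection of $\mathcal U$ with the $K$-line $z=\lambda(x+\beta^{r+1}z)$. Every $K$-line arises in this way except $x+\beta^{r+1}z=0$, which meets $\mathcal U$ trivially. We compute the intersections.

- The line $x=0$ gives dimension $rm_0$.
- A line $z=\mu x$ with $\mu\in K_0$ gives $rm_0+\dim\operatorname{Ker}(\tilde y_0-\mu)$, because $\mu$ preserves both summands of $V\oplus K_0$.
- If $\mu\notin K_0$, then $\mu$ generates $K$ over $K_0$. So $V\cap\mu^{-1}V$ is a proper $K_0$-subspace of $V$, and the line $z=\mu x$ gives at most $(r-1)m_0+n_0<rm_0$.

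Take $t=n-rm_0-2$. By Fact 3(b) and Lemma 8, the list is non-empty exactly when the formula is satisfiable. The excess is $2t-n+1=n_0-3$. ∎

*Proof of Theorem 3.* By ETH and the sparsification lemma [IPZ01], there is $\delta_0>0$ such that 3-SAT cannot be solved in time $O(2^{\delta_0s})$. Lemma 9 with $r=1$ gives (a).

For (b), fix $\delta>0$ and take $r=\lceil2^{\delta s}\rceil$. Then $\log_2n\ge\delta s$, so $e\le\varepsilon(n)$ for all large $s$. A polynomial-time decoder would solve 3-SAT in time $2^{O(\delta s)+o(s)}$, with an implied constant independent of $\delta$. For small $\delta$, this is a contradiction. ∎

## 8 Consequences

### 8.1 Complexity and structure of lists

**Corollary 1.** *For fixed $q$ and $k$, a closest codeword to $y$ is found in expected time $q^{O(e_y)}m^{O(1)}$. Here $e_y=\max(1,\,2t_y-n+k)$, and $t_y$ is the distance from $y$ to the code.*

*Proof.* Try the radii $t=0,1,\dots$ in turn, using Section 2.2 and Theorem 1, until the list is non-empty. ∎

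For $k=1$, Theorems 1 and 3 locate the boundary of polynomial time. The radius $n/2+O(\log n)$ is tractable, and under ETH the radius $n/2+\omega(\log n)$ is not.

In dimension one, long lists can also be described. An *$F$-subline* is the image of $F\cup\{\infty\}$ under a fractional linear transformation over $K$.

**Corollary 2.** *Fix $q$, and let $k=1$ and $(n-1)/2<t\le n-1$. Either $|\mathcal L|\le q^{O(e)}$, or there is a proper subfield $F$ of $K$ such that $\mathcal L$ is an $F$-subline with at most two points removed.*

*Proof.* The first alternative holds unless the algorithm reaches Proposition 3 and all the resulting univariate equations are zero. In that case the $\psi$-stable lines form the image under $P$ of the projective line over $F$. This subline contains $\mathcal L$ by Lemma 5. All its points lie in $\mathcal L$, except possibly those with $\xi=\infty$ or $\Delta(\xi)=0$. ∎

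The example of Section 1.1 is such a subline. It shows that the subfield term in Theorem 2 cannot be dropped.

### 8.2 Comparison with the Hamming metric

Reed–Solomon codes have a key equation of the same shape, and Wu's list decoder [Wu08] starts from it. Proposition 1, however, is false for commutative power series. A scalar matrix $E=z\,\mathrm{Id}$ admits every constant $f$ as a solution, however far $z$ is from rational. In the rank metric, the Frobenius twist excludes this behaviour. Gaborit uses the twist to encode quadratic equations, and near half the minimum distance the same twist makes solutions rigid.

## 9 Discussion and open questions

**Growing dimension.** The list bound of Theorem 2 is uniform in $k$, but our running times are stated for fixed $k$ and their constants are large. We claim no attack on cryptographic parameters, where $k$ is proportional to $n$. Can the running time be brought down to $q^{O(ke)}m^{O(1)}$?

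**Deterministic search.** Randomness is used only to find a rational point on the final system, when $k\ge2$ and $m$ is composite. A description of that system as explicit as Corollary 2 might remove it.

**The exact exponent.** For $k=1$ and under ETH, the cost is exponential in $e$, but the two constants we obtain are far apart. We have proved the lower bound only for $k=1$.

## 10 Conclusion

For fixed $q$ and $k$, Gabidulin codes can be decoded in time exponential only in the excess over half the minimum distance, for all evaluation points and all received words. Under ETH, this is optimal in dimension one up to the constant in the exponent. The exponential lists that occur just past unique decoding are parametrized by subfields, and the decoder searches them without enumerating them.
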